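# Sharp bounds on the value of overcapacity under an uncertain merit order, for exponential utility and Gaussian fuel prices

Claude

*Autonomous unpublished manuscript*

## Abstract

When fuel prices can reverse the merit order, it may pay to build more generation capacity than peak demand. We determine how much this overcapacity can be worth to a planner with constant absolute risk aversion $A$, for any number of technologies and any load curve.

Let operating costs be jointly normal, and let the risk-adjusted expected prices keep one merit order over time, which is automatic in a single period. Then $x$ MW of overcapacity are worth at most the hedged indifference price of $x$ units of one explicit option. The bound is attained for every covariance structure. It yields a sharp threshold for overcapacity to occur, and a cap on efficient overcapacity that does not depend on the size of the system. The proof rests on the Gaussian correlation inequality.

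In a single period with log-concave costs, no hedging and $d$ spread factors, efficient spending on overcapacity is at most $d/A$, however volatile prices are. This constant is optimal. For Gaussian random-walk or mean-reverting spreads and non-crossing forward curves, efficient overcapacity is at most of order (volatility)$^2/(A\cdot$(capacity cost)$^3)$, uniformly in the horizon.

*Keywords:* power plant investment, peak-load pricing, overcapacity, real options, Gaussian correlation inequality

*JEL classification:* D81, G11, L94, C61

## 1. Introduction

Power plants are built for decades, and over such a span the ranking of their operating costs can change. A system with spare capacity can exploit this by leaving the currently expensive plants idle. It is tempting to regard such overcapacity as insurance, and to expect a risk-averse society to buy a lot of it.

Sunderkötter and Weber (2011) brought merit order reversals into the analytical theory of peak-load pricing (surveyed by Crew et al., 1995). They treat two technologies, one period and mean-variance preferences, and give a necessary condition for overcapacity under risk neutrality. Their computations show the opposite of the insurance intuition: overcapacity shrinks as risk aversion grows. This leaves open whether a general law is at work, and how much overcapacity fuel price risk can ever justify.

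Related work does not settle the question. Portfolio models with many technologies fix the dispatch in advance (Gotham et al., 2009; Sunderkötter and Weber, 2012). Stochastic equilibrium models value plants with risk-adjusted probabilities and are solved numerically (Ehrenmann and Smeers, 2011). In other settings risk aversion can increase capacity (Van Mieghem, 2007; Meunier, 2013). Ding et al. (2007) and Ludkovski (2008) combine operating flexibility with hedging for a single facility. It is also well known that a large position in a given claim has a low indifference price per unit (e.g. Robertson, 2017). The difficulty here is that spare capacity is added to a fleet which already contains arbitrarily large switching options. We know of no earlier bound that is uniform over such fleets and stays finite at any positive capacity cost.

This paper answers the question for exponential utility, the criterion by which Sunderkötter and Weber motivate their objective.

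- **Normal costs.** A comparison inequality bounds what deterministic peak-load pricing at risk-adjusted prices can miss (Propositions 2.1 and 2.2). If those prices keep one merit order over time, it gives the exact maximal value of overcapacity and a sharp threshold for its occurrence (Proposition 2.3).
- **Log-concave costs, one period, no hedging.** Spending on overcapacity is at most the number of spread factors times the risk tolerance $1/A$ (Proposition 2.4). A companion bound covers the original two-technology mean-variance model with normal costs (Proposition 2.5).
- **Gaussian random-walk and mean-reverting spreads.** Under the same condition on the merit order, a cube law holds for every horizon (Proposition 3.1).

The results apply equally to other non-storable goods produced from alternative inputs, such as transport services.

Section 2 sets up the model and states the general results. Section 3 treats price risk over the plant lifetime. Section 4 evaluates the bounds for coal and gas in Germany, and Section 5 concludes. Proofs are in Appendix B.

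## 2. Modelling efficient portfolios of many technologies when the merit order is uncertain

### 2.1. The deterministic problem

There are technologies $u=1,\dots,n$ with $n\ge2$, and periods $\tau=1,\dots,N$. Period $\tau$ has weight $w_\tau>0$, its discounted number of hours. For $N=1$ we write $w_1=T$. Within each period, demand follows a non-increasing load curve $D:[0,1]\to[0,D_0]$ with peak $D(0)=D_0$.

A portfolio $K\in\mathbb R^n_+$ is *adequate* if $|K|:=\sum_uK_u\ge D_0$. Its *overcapacity* is
$$X(K)=|K|-D_0 .$$
One MW of technology $u$ costs $k_u>0$ in present value, and $\underline k=\min_uk_u$. Given specific operating costs $c=(c_{u,\tau})$, total operating cost is
$$C(K,c)=\sum_\tau w_\tau\int_0^1\min\{c_\tau\cdot y:\ 0\le y\le K,\ |y|=D(t)\}\,dt. \tag{1}$$
This function is convex in $K$, and concave and Lipschitz in $c$. If $\prec$ is a merit order, that is, an ordering by non-decreasing cost, an optimal dispatch is
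$$y_u=\min\Big\{K_u,\ \Big(D(t)-\sum_{v\prec u}K_v\Big)^+\Big\}. \tag{2}$$
The classical problem at known prices $p$ is to minimize
$$L_p(K)=k\cdot K+C(K,p)$$
over adequate portfolios.

### 2.2. The problem under risk aversion

Capacities are chosen before prices are known, and plants are dispatched afterwards. Unless stated otherwise, costs are jointly normal:
$$\tilde c=\bar c+\varepsilon,\qquad \varepsilon=B\xi,\qquad \xi\sim\mathcal N(0,I_m),$$
with $B$ injective. Correlations across technologies and periods are arbitrary. The differences $\tilde c_{u,\tau}-\tilde c_{1,\tau}$ are the *spreads*, and $d$ is the rank of their joint covariance matrix.

The planner has absolute risk aversion $A>0$ and minimizes $L(K)=k\cdot K+R(K)$, where $R$ is the certainty equivalent of operating cost. We allow two settings.

*Without a forward market,*
$$R(K)=\frac1A\log\mathbf E\,e^{AC(K,\tilde c)},\qquad \hat c(K)=\frac{\mathbf E[\tilde c\,e^{AC(K,\tilde c)}]}{\mathbf E[e^{AC(K,\tilde c)}]}. \tag{3}$$

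*With a forward market,* fixed volumes can be bought or sold at the investment date at arbitrage-free prices $F\in\bar c+\operatorname{range}B$, and
$$R(K)=\min_h\frac1A\log\mathbf E\,e^{A[C(K,\tilde c)-h\cdot(\tilde c-F)]},\qquad \hat c(K)=F. \tag{4}$$

In both settings we call $\hat c(K)$ the *risk-adjusted prices*. Adequate minimizers of $L$ are *efficient*. The function $L$ is convex and continuous, and capacity above $D_0$ in one technology is useless. So efficient portfolios exist and lie in $[0,D_0]^n$.

For a fixed merit order, $C$ is normal and (3) equals the mean-variance criterion $\mathbf E[C]+\frac A2\operatorname{Var}[C]$. With reversals the two differ. We return to mean-variance preferences in Proposition 2.5.

### 2.3. Comparison with the deterministic problem

Consider the claim that pays, in every hour, the largest cost surprise among the technologies:
$$M(\varepsilon)=\sum_\tau w_\tau\max_u\varepsilon_{u,\tau}.$$
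The indifference price of $x$ units, held on their own and hedged with unbiased forward contracts, is
$$\Phi(x)=\max_{h\in\mathbb R^m}\ -\frac1A\log\mathbf E\exp\big(-AxM(\varepsilon)+h\cdot\xi\big). \tag{5}$$

**Property 2.1.** *The function $\Phi$ depends only on $A$, the weights and the covariance of the spreads. It is concave and non-decreasing, with $\Phi(0)=0$ and $\Phi'(0)=\mathbf E[M]$. It vanishes if $d=0$, and otherwise*
$$\Phi(x)\le\frac dA\Big(\frac12+\log\Big(1+\frac{Ax\,\mathbf E[M]}d\Big)\Big). \tag{6}$$

Our central inequality holds with or without a forward market.

**Proposition 2.1 (Comparison inequality).** *Let $K^\circ$ and $K$ be adequate and let $p=\hat c(K^\circ)$. Let $x^+=\sum_u(K_u-K_u^\circ)^+$ be the capacity added and $x^-=\sum_u(K^\circ_u-K_u)^+$ the capacity removed. Then*
$$L(K^\circ)-L(K)\ \le\ L_p(K^\circ)-L_p(K)+\Phi(x^+)+\Phi(x^-). \tag{7}$$

The error terms involve neither the load curve, nor the mean costs, nor the existing fleet. With a forward market $p=F$ for all portfolios, so the bound is two-sided.

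The proof has two steps. The payoff of added capacity is in general not convex in prices when $n\ge3$, but up to an affine term it is dominated by a multiple of $M$. The Gaussian correlation inequality then shows that, after hedging, two convex claims are never worth more together than separately.

**Proposition 2.2 (Near-optimality of the classical solution).** *There is an adequate $K^\circ$ that minimizes $L_p$ at its own risk-adjusted prices $p=\hat c(K^\circ)$. For every efficient $K^*$,*
$$\big[L(K^\circ)-L(K^*)\big]+\big[L_p(K^*)-L_p(K^\circ)\big]\le2\Phi(nD_0), \tag{8}$$
*and both brackets are non-negative.*

For fixed $A$ and a fixed covariance, the loss from planning on this one price scenario therefore grows at most logarithmically in the size of the system.

### 2.4. The maximal value of overcapacity

Overcapacity can be useful without any uncertainty if the merit order is expected to change. To isolate the effect of risk we use the following condition.

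**(S)** *For every adequate $K$, one ordering of the technologies is a merit order for $\hat c_\tau(K)$ in all periods $\tau$.*

Condition (S) is automatic for $N=1$. With a forward market it says that the forward curves do not cross. It does not restrict the realized merit orders.

**Proposition 2.3 (Value of overcapacity).** *Let costs be jointly normal.*

*(i) Under (S), every adequate $K$ contains a portfolio $K^\circ\le K$ with $X(K^\circ)=0$ and*
$$R(K^\circ)-R(K)\le\Phi(X(K)). \tag{9}$$

*(ii) Under (S), the overcapacity $X$ of every efficient portfolio satisfies*
$$\underline k\,X\le\Phi(X). \tag{10}$$
*Hence $X$ is bounded independently of the load curve and the mean costs, and $X=0$ if $\underline k>\mathbf E[M]$.*

*(iii) Suppose there is a forward market or $N=1$, and fix any covariance, any $A$ and any $x>0$. There are a load curve, mean costs and, where relevant, forward prices satisfying (S), and a portfolio $K$ with $X(K)=x$, such that*
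$$\min\{R(K^\circ):X(K^\circ)=0\}-R(K)=\Phi(x).$$
*If all $k_u$ equal $\underline k<\mathbf E[M]$, then in some such system every efficient portfolio has overcapacity.*

So $\Phi(x)$ is exactly the most that $x$ MW of overcapacity can be worth. The extreme case is a flat load with tied risk-adjusted prices.

The threshold $\mathbf E[M]$ does not depend on $A$. Risk aversion may create overcapacity in a particular system by moving risk-adjusted prices towards a tie. It cannot do so when $\underline k>\mathbf E[M]$, which is also where a risk-neutral planner facing a tie would build none.

### 2.5. Efficient overcapacity in a single period

The bound (10) weakens as volatility grows. In a single period there is a bound that does not, and it holds beyond normal distributions. Here $d\le n-1$.

**Proposition 2.4 (Risk tolerance bound).** *Let $N=1$, without a forward market. Let $\tilde c$ have a log-concave distribution with all exponential moments finite. Let $K^*$ be efficient and $p=\hat c(K^*)$. Then*
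$$L_p(K^*)\le\min L_p+\frac dA. \tag{11}$$
*Moreover $k\cdot(K^*-K^\circ)\le d/A$ for some $K^\circ\le K^*$ with $X(K^\circ)=0$. In particular,*
$$X(K^*)\le\frac d{A\underline k}. \tag{12}$$
*For every $n$, (12) is approached by independent normal costs, for which $d=n-1$.*

Some assumption on the distribution is needed. Take a flat load and two technologies with costs $c_0\mp z/2$, where $z=\pm\sigma$ with equal probability. Let $k_1=k_2<T\sigma/2$. Full duplication $K=(D_0,D_0)$ then minimizes expected total cost and is riskless, so it is efficient for every $A$. A model with a few discrete price scenarios can thus justify overcapacity proportional to the system, which a log-concave model cannot.

The original mean-variance model obeys a bound of the same form.

**Proposition 2.5 (Mean-variance preferences).** *Let $N=1$ and $n=2$, with normal costs whose spread has standard deviation $\sigma>0$. Suppose that a local minimizer of $k\cdot K+\mathbf E[C]+\frac A2\operatorname{Var}[C]$ over adequate portfolios has overcapacity $X>0$. Then*
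$$\underline k\le\frac{T\sigma}{\sqrt{2\pi}}\qquad\text{and}\qquad X\le\frac1{2A\underline k}. \tag{13}$$

In that model, overcapacity therefore tends to zero as risk aversion grows, for every calibration.

## 3. Overcapacity under price risk over the plant lifetime

With many periods $d$ is large, and bounds proportional to $d$ lose their force. Proposition 2.3 remains effective because $\Phi$ takes account of the amplitude of each risk factor.

Let $0=s_0<\dots<s_N=H$ be dates in years, $T$ the number of hours per year and $r\ge0$ the discount rate. Put
$$w_\tau=T\int_{s_{\tau-1}}^{s_\tau}e^{-rs}ds,\qquad k_u=c_{inv,u}\int_0^He^{-rs}ds,\qquad c_{inv}=\min_uc_{inv,u}.$$
The spreads are driven by $b$ factors:
$$\varepsilon_{u,\tau}-\varepsilon_{1,\tau}=\big(SZ(s_{\tau-1})\big)_u,\qquad dZ=-\theta Z\,ds+d\mathcal W,\quad Z(0)=0. \tag{14}$$
Here $\mathcal W$ is a $b$-dimensional Brownian motion and $S\ne0$ is an $n\times b$ matrix with first row zero. The case $\theta=0$ is a random walk, and $\theta>0$ is mean reversion.

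Volatility is measured by $\nu=\mathbf E\max_u(S\zeta)_u$ with $\zeta\sim\mathcal N(0,I_b)$. For two technologies and one factor with annual spread volatility $\sigma$, we have $\nu=\sigma/\sqrt{2\pi}$. Discounting enters through
$$\Gamma=\frac{\int_0^He^{-2rs/3}ds}{\int_0^He^{-rs}ds}\in\Big[1,\frac32\Big].$$

**Proposition 3.1 (Cube law).** *Assume (14) and (S). For every horizon, time grid, load curve and $\theta\ge0$, every efficient portfolio satisfies*
$$X\le\frac{27}{32}\,\Gamma^3\,\frac{b\,\nu^2T^2}{A\,c_{inv}^3}. \tag{15}$$
*For $n=2$, $b=1$ and $r=0$, the right side is below $0.135\,\sigma^2T^2/(Ac_{inv}^3)$. For all $\sigma$, $A$ and $c_{inv}$, some such system with a forward market and $\theta=0$ has efficient overcapacity above $0.039\,\sigma^2T^2/(Ac_{inv}^3)$.*

The exponents are therefore exact, and in this case the constant is within a factor $3.5$ of the best possible.

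Under risk neutrality the picture is very different. With a random walk, a flat load, tied means and no discounting, one MW of overcapacity earns an amount of order $H^{3/2}$ and costs an amount of order $H$. Over a long horizon a risk-neutral planner duplicates the fleet, however large it is. Any positive $A$ replaces this by the fixed cap (15).

## 4. Application: Coal and CCGT technologies in Germany

### 4.1. Model parameters

We take the parameters of Sunderkötter and Weber (2011): $T=8760$ h, $D_0=78.3$ GW, and an annualized cost of 78,442 €/MW for CCGT, the cheaper technology to build. The calculations are illustrations only.

Their Table 3 implies a one-period spread standard deviation of 6.8 €/MWh empirically and 6.7 €/MWh under mean reversion. Under the random walk, their reversal probability 0.238 and mean spread 12.06 €/MWh imply 16.9 €/MWh. The conditional moments in that column give the same value. The unconditional covariance printed there would give 36.4 €/MWh, and we treat it as a misprint.

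### 4.2. Results I: Occurrence of overcapacity

For two technologies and one period, $\mathbf E[M]=T\sigma/\sqrt{2\pi}$. Propositions 2.3 and 2.5 thus exclude overcapacity whenever $\sigma<22.4$ €/MWh. The values 6.8, 6.7 and 16.9 are all below this threshold. The absence of overcapacity in the original case study therefore holds for every load curve, all mean fuel prices and every degree of risk aversion, under either criterion.

### 4.3. Results II: Size of overcapacity

Table 1 lists the upper bounds. The first two rows hold at any volatility. The last two assume (S) and use the random-walk volatility of 6.84 €/MWh from their Table 2, read as an annual figure.

*Table 1: Upper bounds on efficient overcapacity in GW.*

| Setting | $A=10^{-10}$/€ | $A=10^{-9}$/€ |
|---|---|---|
| One period, normal, mean-variance (13) | 63.8 | 6.4 |
| One period, log-concave (12) | not binding | 12.8 |
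| Any horizon, no discounting (15) | 10.0 | 1.0 |
| Any horizon, any discount rate (15) | 33.8 | 3.4 |

## 5. Concluding remarks

Under exponential utility and normal fuel prices, overcapacity is poor insurance. Apart from a linear exposure, which the fuel mix or forward contracts can also provide, it is worth no more than a long option position. Risk tolerance, and not the size of the system, limits how much of that position is worth holding. Large overcapacities need some other justification, such as demand or outage risk, foreseeable changes in the merit order, or distinct price regimes.

Several questions remain open. We treat mean-variance preferences only for two technologies, and other utility functions not at all. Forward contracts are signed once and are not traded dynamically. With several periods and no forward market, (S) may fail, in which case Propositions 2.1 and 2.2 still apply but the caps need not. Finally, (9) and (12) are sharp, but we have not determined the best constant in (15).

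## Appendix A. Symbols

| Symbol | Meaning |
|---|---|
| $u,\ \tau,\ w_\tau$ | Technology, period, discounted hours |
| $D_0,\ K,\ X$ | Peak demand, capacities, overcapacity |
| $k_u,\ \underline k$ | Capacity cost per MW and its minimum |
| $\tilde c,\ \bar c,\ \hat c,\ F$ | Random, mean, risk-adjusted and forward prices |
| $C,\ R$ | Operating cost and its certainty equivalent |
| $L,\ L_p$ | Risk-averse and deterministic objectives |
| $A,\ d$ | Risk aversion, rank of the spreads |
| $M,\ \Phi$ | Benchmark claim and its indifference price |

## Appendix B. Mathematical appendix

### B.1. Hedged prices of convex claims

For a Lipschitz function $g$ on $\mathbb R^m$, define
$$\Pi(g)=-\frac1A\log\min_h\mathbf E\,e^{-Ag(\xi)+h\cdot\xi},$$
so that $\Phi(x)=\Pi(xM(B\,\cdot))$. The expectation is smooth, strictly convex and coercive in $h$. Its minimizer $h_g$ is characterized by $\mathbf E[\xi\,e^{-Ag+h_g\cdot\xi}]=0$. We use three elementary facts.

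- **(a)** $\Pi$ is monotone and invariant under orthogonal changes of variable. For affine $\ell$, $\Pi(g+\ell)=\Pi(g)+\ell(0)$.
- **(b)** If $g$ depends only on the projection of $\xi$ onto a subspace, $\Pi(g)$ can be computed in that subspace. Indeed, the orthogonal part $h^\perp$ of $h$ contributes a factor $e^{\|h^\perp\|^2/2}\ge1$.
- **(c)** For every law $\mu$ with mean zero, $\Pi(g)\le\mathbf E_\mu[g]+\mathrm{KL}(\mu)/A$, where $\mathrm{KL}$ is relative entropy with respect to $\mathcal N(0,I_m)$. This is the Gibbs variational inequality.

The main external tool is the following form of the Gaussian correlation inequality of Royen (2014). The extension to centered, non-symmetric sets and functions is due to Nakamura and Tsuji (2025). The statement with a linear tilt is Corollary 2 of Courtade (2026).

**Gaussian correlation inequality.** *Let $f_1,f_2:\mathbb R^m\to[0,\infty)$ be upper semicontinuous and log-concave, with $0<\mathbf E f_i(\xi)<\infty$ and $\mathbf E[\xi f_i(\xi)]=0$. Then for every $h\in\mathbb R^m$,*
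$$\mathbf E\big[f_1(\xi)f_2(\xi)e^{h\cdot\xi}\big]\ge\mathbf E[f_1(\xi)]\ \mathbf E[f_2(\xi)].$$

**Lemma B.1.** *For convex Lipschitz $g_1,g_2$, we have $\Pi(g_1+g_2)\le\Pi(g_1)+\Pi(g_2)$.*

*Proof.* The functions $f_i=e^{-Ag_i+h_{g_i}\cdot\xi}$ satisfy the hypotheses above. For every $h$,
$$\mathbf E\,e^{-A(g_1+g_2)+h\cdot\xi}=\mathbf E\big[f_1f_2\,e^{(h-h_{g_1}-h_{g_2})\cdot\xi}\big]\ge e^{-A\Pi(g_1)}e^{-A\Pi(g_2)}.\qquad\square$$

*Proof of Property 2.1.* By (a), we may replace $M$ by
$$M'=\sum_\tau w_\tau\max_u(\varepsilon_{u,\tau}-\varepsilon_{1,\tau})\ge0,$$
which has the same mean. So $\Phi$ is non-decreasing. By (a) and (b), it depends on $B$ only through the covariance of the spreads, and we may take $m=d$.

The expression maximized in (5) is jointly concave in $(x,h)$, so $\Phi$ is concave. Taking $h=0$ in (5) and $\mu=\mathcal N(0,I_d)$ in (c) gives
$$-A^{-1}\log\mathbf E\,e^{-AxM'}\le\Phi(x)\le x\,\mathbf E[M].$$
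Hence $\Phi(0)=0$ and $\Phi'(0)=\mathbf E[M]$.

For (6), put $y=Ax\mathbf E[M]/d$ and $\rho=1/(1+y)$, and take $\mu=\mathcal N(0,\rho^2I_d)$ in (c). Since $M'$ is positively homogeneous,
$$\Phi(x)\le\frac dA\Big(\rho y+\frac{\rho^2-1}2-\log\rho\Big)=\frac dA\Big(\frac{(1-\rho)^2}2+\log(1+y)\Big).\qquad\square$$

### B.2. Two properties of merit order dispatch

**Lemma B.2.** *Let $K\ge K^\circ$ be adequate, $\Delta=K-K^\circ$ and $W=C(K^\circ,\cdot)-C(K,\cdot)$. For all price arrays $p$ and $e$,*
$$W(p+e)\le W(p)+|\Delta|\,M(e)-\sum_\tau w_\tau\,\Delta\cdot e_\tau .$$

*Proof.* Fix a period and a load level. The segment $p_\tau+\lambda e_\tau$, $0\le\lambda\le1$, splits into finitely many intervals on each of which one merit order is valid. On such an interval, let $y$ and $y^\circ$ be the dispatches (2) for $K$ and $K^\circ$.

The residual demand facing technology $u$ is no larger under $K$ than under $K^\circ$. Hence $y_u\le y_u^\circ+\Delta_u$. Also $|y|=|y^\circ|$. With $\bar e=\max_ue_{u,\tau}$, the derivative in $\lambda$ of the hourly cost difference is therefore
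$$e_\tau\cdot(y^\circ-y)=\sum_u(y_u-y_u^\circ)(\bar e-e_{u,\tau})\le\sum_u\Delta_u(\bar e-e_{u,\tau}).$$
Integrate over $\lambda$ and over the load curve, and sum over periods. $\square$

**Lemma B.3.** *Let $K$ be adequate, and let $p_1,\dots,p_N$ have a common merit order. Then some $K'\le K$ has $|K'|=D_0$ and $C(K',p)=C(K,p)$.*

*Proof.* Let $K'$ be the dispatch (2) at load $D_0$. Since (2) is non-decreasing in the load, every dispatch (2) of $K$ is feasible for $K'$. $\square$

### B.3. The comparison inequality

*Proof of Proposition 2.1.* Write $p=\hat c(K^\circ)=\bar c+Ba$. For adequate $K'$, set
$$g_{K'}(\xi)=-C(K',p+B\xi),\qquad R_a(K')=\min_h\frac1A\log\mathbf E\,e^{AC(K',\tilde c)+h\cdot(\xi-a)} .$$
Each $g_{K'}$ is convex and Lipschitz. Translating the Gaussian variable by $a$ gives
$$R_a(K')=-\Pi(g_{K'})-\frac{\|a\|^2}{2A}.$$

With a forward market, $R=R_a$, because $\tilde c-F=B(\xi-a)$ and $B^\top$ is onto.

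Without one, the choice $h=0$ shows $R\ge R_a$. Equality holds at $K^\circ$: by (3), $h=0$ is then a critical point of the convex function being minimized.

In both settings, therefore,
$$R(K^\circ)-R(K)\le R_a(K^\circ)-R_a(K)=\Pi(g_K)-\Pi(g_{K^\circ}). \tag{B.1}$$

Let $\bar K$ be the componentwise maximum of $K$ and $K^\circ$, so that $|\bar K-K^\circ|=x^+$ and $|\bar K-K|=x^-$. Put
$$W_1=C(K^\circ,\cdot)-C(\bar K,\cdot),\qquad W_2=C(K,\cdot)-C(\bar K,\cdot).$$
Apply Lemma B.2 to $W_1$ at $p$ with increment $\varepsilon$, and to $W_2$ at $p+\varepsilon$ with increment $-\varepsilon$. Since $g_K-g_{K^\circ}=(W_1-W_2)(p+\varepsilon)$, we obtain
$$g_K\le g_{K^\circ}+C(K^\circ,p)-C(K,p)+x^+M(\varepsilon)+x^-M(-\varepsilon)+\ell(\xi)$$
with $\ell$ linear. By (a) and two applications of Lemma B.1,
$$\Pi(g_K)\le\Pi(g_{K^\circ})+C(K^\circ,p)-C(K,p)+\Phi(x^+)+\Phi(x^-).$$
Insert this into (B.1) and add $k\cdot(K^\circ-K)$ to both sides. $\square$

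*Proof of Proposition 2.2.* The adequate portfolios in $[0,D_0]^n$ form a compact convex set $\mathcal K$, which contains all minimizers of $L$ and of every $L_p$. The map $\hat c$ is continuous by dominated convergence. So $K\mapsto\arg\min_{\mathcal K}L_{\hat c(K)}$ has a closed graph and non-empty convex values. Kakutani's theorem gives a fixed point $K^\circ$. Apply (7) with $K=K^*$ and use $x^\pm\le nD_0$. $\square$

### B.4. The value of overcapacity

*Proof of Proposition 2.3.* (i) Let $\mathcal K_0=\{K':0\le K'\le K,\ |K'|=D_0\}$. Kakutani's theorem applies as above to
$$K'\mapsto\arg\min_{K''\in\mathcal K_0}C(K'',\hat c(K')).$$
Let $K^\circ$ be a fixed point and $p=\hat c(K^\circ)$. By (S) and Lemma B.3, $C(K^\circ,p)=C(K,p)$. Now (7), with $x^+=X(K)$ and $x^-=0$, gives (9).

(ii) If $K$ is efficient, then
$$\underline kX\le k\cdot(K-K^\circ)\le R(K^\circ)-R(K)\le\Phi(X).$$
The remaining claims follow from (6) and from $\Phi(X)\le X\,\mathbf E[M]$.

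(iii) Take the flat load $D\equiv D_0\ge(n-1)x$ and a portfolio $K$ with $|K|=D_0+x$ and all $K_u\ge x$. The idle capacity always fits into the most expensive technology, so
$$C(K,c)=\sum_\tau w_\tau\,K\cdot c_\tau-xM(c). \tag{B.2}$$
A portfolio $K'$ with $X(K')=0$ has the linear cost $\sum_\tau w_\tau K'\cdot c_\tau$.

With a forward market, let all entries of $F=\bar c$ equal $c_0$. By (a), $R(K')=c_0D_0\sum_\tau w_\tau$ for every such $K'$, and $R(K)=R(K')-\Phi(x)$.

Now let $N=1$, without a forward market. Put $g=xM(B\,\cdot)$. Almost everywhere, $\nabla g$ is $xTB^\top$ applied to a coordinate vector. Gaussian integration by parts in $\mathbf E[\xi e^{-Ag+h_g\cdot\xi}]=0$ therefore gives $h_g=AxTB^\top\pi$ for a probability vector $\pi$. Set
$$K^\circ=K-x\pi,\qquad\Sigma=BB^\top,\qquad\bar c=c_0\mathbf 1-AT\Sigma K^\circ .$$
For $|K'|=D_0$, the normal moment generating function gives
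$$R(K')=R(K^\circ)+\tfrac12AT^2(K'-K^\circ)^\top\Sigma(K'-K^\circ)\ge R(K^\circ).$$
Under the weight $e^{AC(K^\circ,\tilde c)}$, the costs have law $\mathcal N(c_0\mathbf 1,\Sigma)$. Hence
$$R(K^\circ)-R(K)=-\frac1A\log\mathbf E\,e^{-AxT(\max_u\varepsilon_u-\pi\cdot\varepsilon)}=\Phi(x).$$

Finally, if all $k_u=\underline k<\Phi'(0)$, choose $x$ with $\Phi(x)>\underline kx$. Then $K$ is strictly better than every portfolio without overcapacity. $\square$

### B.5. The single-period bounds

*Proof of Proposition 2.4.* Let $Q$ be the law with density proportional to $e^{AC(K^*,\tilde c)}$, so that $p=\mathbf E_Q\tilde c$. We first show that
$$C(K^*,p)-\mathbf E_QC(K^*,\tilde c)\le d/A. \tag{B.3}$$

Let $z=\tilde c-\tilde c_1\mathbf 1$ and let $Q_E$ be total energy demand. Then $C(K^*,\tilde c)=Q_E\tilde c_1+C(K^*,z)$, so (B.3) is trivial for $d=0$.

For $d\ge1$, recall that exponential tilts and linear images preserve log-concavity. By Borell (1975), the law of $z$ under the weight $e^{AQ_E\tilde c_1}$ has a density $e^{-U}$, with $U$ convex, on its $d$-dimensional affine hull. Under $Q$, the density of $z$ is thus $e^{-\psi}$, where
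$$\psi=U-AC(K^*,\cdot)+\text{const}$$
is convex. Let $\hat z=\mathbf E_Qz$. For $0<\lambda<1$, convexity and Jensen's inequality give
$$\lambda^{-d}=\int e^{-\psi((1-\lambda)\hat z+\lambda z)}dz\ge\mathbf E_Q\,e^{(1-\lambda)(\psi(z)-\psi(\hat z))}\ge e^{(1-\lambda)(\mathbf E_Q\psi-\psi(\hat z))}.$$
Letting $\lambda\to1$ yields $\mathbf E_Q\psi-\psi(\hat z)\le d$, a known entropy bound for log-concave densities (cf. Bobkov and Madiman, 2011). Since $\mathbf E_QU\ge U(\hat z)$, (B.3) follows.

Now let $K$ be adequate and $W=C(K,\tilde c)-C(K^*,\tilde c)$. Efficiency and the convexity of $C$ in capacities give, for $0<\lambda<1$,
$$0\le L(K^*+\lambda(K-K^*))-L(K^*)\le\lambda\,k\cdot(K-K^*)+\tfrac1A\log\mathbf E_Qe^{A\lambda W}.$$
Divide by $\lambda$ and let $\lambda\to0$. With concavity in prices and (B.3), this gives
$$k\cdot(K^*-K)\le\mathbf E_QW\le C(K,p)-C(K^*,p)+d/A.$$
This is (11). Taking for $K$ the portfolio of Lemma B.3 gives the bound on spending and (12).

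For sharpness, take independent $\mathcal N(c_0,\sigma^2)$ costs, all $k_u=\underline k$, and a flat load $D_0>(n-1)^2/(A\underline k)$. By convexity and symmetry, some efficient portfolio has the form $K_u=(D_0+x)/n$. For $x\le D_0/(n-1)$, formula (B.2) applies. The average cost is independent of the deviations from it, so
$$L=\text{const}+\underline kx+\tfrac1A\log\mathbf E\exp\big(-ATx\sigma\max_u\zeta_u\big),$$
where $\zeta$ is standard normal on the hyperplane $\sum_u\zeta_u=0$.

On that hyperplane, $\max_u\zeta_u$ is homogeneous and positive away from zero. After rescaling, dominated convergence shows that for $x>0$ the expectation is asymptotic to a constant times $(x\sigma)^{-(n-1)}$ as $\sigma\to\infty$. Up to additive constants, the convex functions $L$ therefore converge on $(0,D_0/(n-1)]$ to $\underline kx-\frac{n-1}A\log x$. This limit has its unique minimum at the interior point $(n-1)/(A\underline k)$, so the minimizers converge to that point. $\square$

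*Proof of Proposition 2.5.* At a local minimizer $K_u\le D_0$, and hence $K_u\ge X$. Let $z=\tilde c_2-\tilde c_1$ and $G(x)=T\int_0^1(D(t)-x)^+dt$. Then
$$C=G(0)\min(\tilde c_1,\tilde c_2)+G(K_1)z^++G(K_2)z^-=\text{(linear in }\tilde c)-\kappa z^+,$$
where $\kappa=G(0)-G(K_1)-G(K_2)$.

Let $t_u$ be the number of hours with $D\ge K_u$, and let $\bar t=\max(t_1,t_2)$. The number $\kappa$ is the integral over all hours of $\min(D,K_1)+\min(D,K_2)-D$. This integrand is non-negative, and it is at least $X$ when $D\ge\min(K_1,K_2)$. So $\kappa\ge\bar tX$.

Since $X>0$, each capacity can be reduced slightly. Local optimality gives
$$k_1\le t_1\big(\mathbf E z^++A\operatorname{Cov}[C,z^+]\big),\qquad k_2\le t_2\big(\mathbf Ez^-+A\operatorname{Cov}[C,z^-]\big).$$
In particular $t_1,t_2>0$.

Let $q=\mathbf P(z>0)$ and $Y=(1-q)z^++qz^-=z^+-qz$. Write $z=\mu+\sigma\zeta$ and let $\varphi$ be the standard normal density. Gaussian integration by parts shows that $Y$ is uncorrelated with every linear function of $\tilde c$, and that
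$$\mathbf E[Y]=\mathbf E[Y(\zeta^2-1)]=\sigma\varphi(\mu/\sigma)=:\eta.$$
By the Cauchy–Schwarz inequality, $\operatorname{Var}[Y]\ge\eta^2/2$. Also $\operatorname{Cov}[C,Y]=-\kappa\operatorname{Var}[Y]$. (The sign of this covariance is a special case of an inequality of Hu, 1997.)

Divide the two optimality conditions by $t_1$ and $t_2$, and average them with weights $1-q$ and $q$:
$$\frac{\underline k}{\bar t}\le\eta-\frac{A\kappa\eta^2}2\le\min\Big\{\frac\sigma{\sqrt{2\pi}},\ \frac1{2A\kappa}\Big\}.$$
Now use $\bar t\le T$ and $\kappa\ge\bar tX$. $\square$

### B.6. The cube law

*Proof of Proposition 3.1.* By Property 2.1, we may compute $\Phi$ from the sampled values of $Z$. Let $\beta$ be a positive, continuous, non-increasing function on $[0,H]$. Consider the law under which
$$dZ=-(\theta+\beta(s))Z\,ds+d\mathcal W.$$
Under this law $Z(s)\sim\mathcal N(0,v(s)I_b)$, with
$$v(s)=\int_0^s\exp\Big(-2\int_{s'}^s(\theta+\beta)\Big)ds'\le\frac1{2\beta(s)}.$$
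By Girsanov's theorem, its relative entropy with respect to the law (14) is
$$\frac b2\int_0^H\beta^2v\,ds\le\frac b4\int_0^H\beta\,ds.$$
Passing to the sampled values cannot increase relative entropy, and the sampled law has mean zero. Moreover $v(s_{\tau-1})\le1/(2\beta(s))$ for $s\ge s_{\tau-1}$. So (c) gives
$$\Phi(x)\le\int_0^H\Big(\frac{xT\nu e^{-rs}}{\sqrt{2\beta(s)}}+\frac{b\,\beta(s)}{4A}\Big)ds.$$
For $x>0$, choose $\beta(s)=(\sqrt2AxT\nu e^{-rs}/b)^{2/3}$. Then
$$\Phi(x)\le3\Big(\frac{b\nu^2T^2x^2}{32A}\Big)^{1/3}\int_0^He^{-2rs/3}ds.$$
Inserting this into (10) proves (15). For $n=2$, $b=1$ and $r=0$, the coefficient of $\sigma^2T^2/(Ac_{inv}^3)$ is $27/(64\pi)<0.135$.

For the lower bound, take $\theta=r=0$, equal capacity costs, a flat load, and $F=\bar c$ with all entries equal. Formula (B.2) holds for every adequate $K\in[0,D_0]^2$. Efficient overcapacity therefore maximizes $\Phi(x)/H-c_{inv}x$ on $[0,D_0]$.

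Up to a linear term, $M=\frac\sigma2\sum_\tau w_\tau|Z(s_{\tau-1})|$. This function is even, so its optimal $h$ is zero. As the mesh of the grid tends to zero, dominated convergence gives
$$\Phi(x)\to-\frac1A\log\mathbf E\exp\Big(-\frac{AxT\sigma}2\int_0^H|\mathcal W(s)|\,ds\Big).$$
By the formula of Kac (1946) for this functional, for every $\lambda>0$,
$$\lim_{H\to\infty}-\frac1H\log\mathbf E\exp\Big(-\lambda\int_0^H|\mathcal W|\,ds\Big)=2^{-1/3}\alpha\,\lambda^{2/3},$$
where $-\alpha=-1.0187\ldots$ is the first zero of the derivative of the Airy function.

Along a diagonal sequence of horizons and grids, the concave functions $\Phi(x)/H$ thus converge to $\frac\alpha2(\sigma^2T^2x^2/A)^{1/3}$. For $D_0$ large enough, the maximizers converge to the unique maximizer of the limit problem,
$$\Big(\frac\alpha3\Big)^3\frac{\sigma^2T^2}{Ac_{inv}^3},$$
and $(\alpha/3)^3>0.039$. $\square$
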